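# Local Planning in $q_\pi$-realizable Constrained MDPs at the Tabular Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in discounted constrained Markov decision processes (CMDPs) with a local-access simulator, when the action-value function of every policy is linear in $d$ known features. Let $H$ be the effective horizon, $\zeta$ the Slater constant and $\epsilon$ the target error. Tian, Yang and Szepesvári (2024) showed that $\tilde O(d^2H^{11}\zeta^{-3}\epsilon^{-3})$ queries suffice if the constraint may be violated by $\epsilon$, and that $\tilde O(d^2H^{14}\zeta^{-6}\epsilon^{-3})$ suffice if it may not be violated. We reduce these bounds to $\tilde O(dH^3\epsilon^{-2})$ and $\tilde O(dH^5\zeta^{-2}\epsilon^{-2})$, plus a term of order $\epsilon^{-1}$ that is polynomial in $d$, $H$, $\zeta^{-1}$ and the number of actions. The leading terms match the tabular lower bounds, so the bounds are minimax optimal for small $\epsilon$, up to logarithms. The key step shows that uniformly random play from a small core set covers the trajectories of a near-optimal policy. A simpler method pays a further $H^2$ in the leading terms, but depends only logarithmically on the number of actions and tolerates more misspecification. Both methods improve the best known bound even without a constraint.

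## 1 Introduction

Many decision problems ask for high reward subject to a requirement on safety or resources. The CMDP (Altman, 1999) models such a requirement by a second reward whose value must exceed a threshold.

When the state space is large, planning needs function approximation. Under *$q_\pi$-realizability*, the action values of all policies are linear in known features, but the transitions need not be. Under *local access*, the simulator can be restarted only from states that it has already produced. Tian et al. (2024) gave the first polynomial query bound for CMDPs under these two conditions. Their bound is far above the tabular rate, and a large gap remains even for unconstrained MDPs. It has been unclear whether this gap is a real price of assuming nothing about the transitions.

We show that at high accuracy it is not. Our contributions are as follows, with $H=(1-\gamma)^{-1}$.

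- We give an algorithm that improves the bounds of Tian et al. for every $\epsilon$, under their assumptions, and that is less sensitive to misspecification (part (a) of Theorems 1 and 2).
- Under exact or nearly exact realizability, we attain the minimax leading term for both relaxed and strict feasibility (part (b)). This term dominates once $\epsilon\le(|\mathcal A|d^4H^5)^{-1}$.
- We prove that in a discounted $q_\pi$-realizable MDP, local access yields an explicit sampling distribution that covers a near-optimal policy (Lemmas 3 and 4).

The table omits logarithmic factors.

| Result | Setting | Relaxed feasibility | Strict feasibility |
|---|---|---|---|
| Tian et al. (2024) | $q_\pi$, local access | $d^2H^{11}\zeta^{-3}\epsilon^{-3}$ | $d^2H^{14}\zeta^{-6}\epsilon^{-3}$ |
| Weisz et al. (2022) | same, no constraint | $d^2H^6\epsilon^{-2}$ | not applicable |
| Liu et al. (2025) | linear CMDP, generative model | $d^2H^4\epsilon^{-2}$ | $d^2H^6(\zeta\epsilon)^{-2}$ |
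| **Part (a)** | $q_\pi$, local access | $dH^5\epsilon^{-2}+d^2H^3\epsilon^{-1}$ | $dH^7(\zeta\epsilon)^{-2}+d^2H^4(\zeta\epsilon)^{-1}$ |
| **Part (b)** | $q_\pi$, local access | $dH^3\epsilon^{-2}+\lvert\mathcal A\rvert d^5H^8\epsilon^{-1}$ | $dH^5(\zeta\epsilon)^{-2}+\lvert\mathcal A\rvert d^5H^9(\zeta\epsilon)^{-1}$ |
| Lower bounds | tabular, generative model | $dH^3\epsilon^{-2}$ | $dH^5(\zeta\epsilon)^{-2}$ |

## 2 Related works

Tabular problems are the special case $d=|\mathcal S||\mathcal A|$. There, $\Omega(dH^3\epsilon^{-2})$ queries are needed without any constraint (Azar et al., 2013), and $\Omega(dH^5\zeta^{-2}\epsilon^{-2})$ are needed for strict feasibility (Vaswani et al., 2022). Both rates are attained with a generative model (Vaswani et al., 2022), and their episodic analogues are attained online (Liu et al., 2026).

For CMDPs with linear transitions and a generative model, the bounds of Liu et al. (2025) are one factor of $H$ above the lower bounds. Such CMDPs are $q_\pi$-realizable, so part (b) removes this factor for small $\epsilon$. The lower bounds of Weisz et al. (2022) and Liu et al. (2025) grow as $d^2$, but they allow very large action sets. Our $\tilde O$, like that of Tian et al., hides $\ln|\mathcal A|$. Relative to those two papers, we therefore trade one factor of $d$ for logarithms of $|\mathcal A|$.

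For unconstrained $q_\pi$-realizable MDPs, planners were given by Lattimore et al. (2020), Yin et al. (2022) and Weisz et al. (2022). The last has error $\tilde O(\sqrt dH\beta)$ after $\tilde O(dH^4\beta^{-2})$ queries. This is the best bound we know of, and it gives the entry in the table. A recent preprint (arXiv:2612.22753) studies horizon dependence in offline learning with function approximation, and obtains the tabular dependence with generative data.

Our proofs use several earlier ideas.

- Core sets and covers come from Yin et al. (2022) and Weisz et al. (2022). As in Tian et al., the analysis completes a policy by the comparator outside the cover.
- Running exponential weights at each state goes back to Even-Dar et al. (2009). Feeding it nearly unbiased estimates appears in Wei et al. (2021) and Lan (2023).
- Weisz et al. (2023) discovered that a finite-horizon $q_\pi$-realizable MDP becomes linear once states with nearly equal action values are skipped. Tkachuk et al. (2024) and Zheng (2026) use this offline, where coverage is assumed. Lemma 3 is a version for discounted problems and stationary policies. It shares their device of realizing a prescribed value by mixing actions.
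- Our second planner combines pessimistic actor-critic updates (Xie et al., 2021; Zanette et al., 2021), Bellman residuals measured through resets (Weisz et al., 2021; Mhammedi et al., 2024), recentering (Sidford et al., 2018), a total-variance bound (Azar et al., 2013) and variance-weighted design (Kitamura et al., 2023).
- Mixing two Lagrangian-optimal policies is classical (Beutler and Ross, 1985), and shifting the threshold follows Vaswani et al. (2022).

## 3 Problem formulation

### Constrained MDP

The CMDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$ and an initial state $s_0$. It also has functions $r,c:\mathcal S\times\mathcal A\to[0,1]$, a discount $\gamma\in[0,1)$ and a threshold $b\ge0$. Policies are stationary and randomized, with discounted values $q^r_\pi,v^r_\pi,q^c_\pi,v^c_\pi$. A *mixture* draws one of finitely many policies at time zero and follows it forever. We assume that

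$$\max_\pi\ v^r_\pi(s_0)\quad\text{subject to}\quad v^c_\pi(s_0)\ge b$$

has a solution $\pi^*$. The Slater constant is $\zeta=\max_\pi v^c_\pi(s_0)-b\le H$.

**Assumption 1 ($q_\pi$-realizability).** There are features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, and known constants $B\ge1$ and $\omega\ge0$, with the following property. For every policy $\pi$ and each $q\in\{q^r_\pi,q^c_\pi\}$, some $w$ with $\|w\|_2\le B$ satisfies $\sup_{s,a}|q(s,a)-\langle\phi(s,a),w\rangle|\le\omega$.

A query at $(s,a)$ returns $r(s,a)$, $c(s,a)$ and a draw from $P(\cdot|s,a)$. Queries and features are available only at $s_0$ and at states returned earlier.

The goal is a mixture $\bar\pi$ with $v^r_{\bar\pi}(s_0)\ge v^r_{\pi^*}(s_0)-\epsilon$. **Relaxed feasibility** also requires $v^c_{\bar\pi}(s_0)\ge b-\epsilon$. **Strict feasibility** requires $v^c_{\bar\pi}(s_0)\ge b$.

### Notations

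We write $z=(s,a)$, $Z_t=(S_t,A_t)$, $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$ and $Pv(z)=\sum_{s'}P(s'|z)v(s')$. Expectations along $\pi$ from $s$ or $z$ are $\mathbb E^\pi_s$ and $\mathbb E^\pi_z$. The uniform policy is $\pi_{\rm u}$. The symbol $\tilde O$ hides polylogarithmic factors in $d,H,B,|\mathcal A|,1/\epsilon,1/\delta$, and also in $1/\zeta$ for strict feasibility.

When only one reward is present, we call it $r$ and drop the superscript. We then fix a deterministic optimal policy $\pi_{\rm opt}$, with values $q_{\rm opt}$ and $v_{\rm opt}$.

A *geometric time* $T$ has $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. A *return* of $\pi$ from $z$ is $Hr(Z_T)$, where $\pi$ is rolled out from $Z_0=z$ for an independent geometric time. It lies in $[0,H]$ and has mean $q_\pi(z)$. Returns from a state are defined in the same way.

All our algorithms draw a number of geometric times that is bounded in advance. Aborting when one exceeds a suitable $\tilde O(H)$ cutoff adds at most $\delta/2$ to the failure probability. We therefore count $\tilde O(H)$ queries per rollout.

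## 4 Bisect-CMDP, a local-access algorithm for CMDP

Throughout, $\beta\in(0,H]$ is a working accuracy, to be set in the theorems.

### 4.1 A bisection approach

For $\lambda\in[0,1]$, the reward $r_\lambda=(1-\lambda)r+\lambda c$ lies in $[0,1]$ and satisfies Assumption 1 with the same $B$ and $\omega$. Call a single-reward planner *$\Delta$-accurate* if, for every $\lambda$, with probability at least $1/2$ it returns a policy that is $\Delta$-optimal for $r_\lambda$ at $s_0$.

**Algorithm 1: Bisect-CMDP.** The inputs are a planner and a threshold $b'$. Let $J=\lceil\log_2(2H/\beta)\rceil$.

The subroutine Solve$(\lambda)$ runs the planner $\lceil\log_2(4(J+2)/\delta)\rceil$ times on $r_\lambda$. It estimates $v^r(s_0)$ and $v^c(s_0)$ for each candidate from $\tilde O(H^2/\beta^2)$ returns. It keeps the candidate $\hat\pi_\lambda$ with the highest estimated $r_\lambda$-value, together with its estimated constraint value $\hat c_\lambda$.

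1. Call Solve$(0)$ and Solve$(1)$. If $\hat c_0\ge b'$, return $\hat\pi_0$. Otherwise, if $\hat c_1<b'$, return $\hat\pi_1$.
2. Starting from $[\lambda_-,\lambda_+]=[0,1]$, halve the interval $J$ times. Each time, call Solve at the midpoint and keep $\hat c_{\lambda_-}<b'\le\hat c_{\lambda_+}$.
3. Return the mixture of $\hat\pi_{\lambda_-}$ and $\hat\pi_{\lambda_+}$ whose estimated constraint value is $b'$.

The rest of this section builds two planners for a single reward.

### 4.2 Core set and least-squares estimates

Set

$$\alpha=\frac1{64d^2}\Big(\frac{\beta^2}{BH^7}\Big)^4,\qquad \tilde d=4d\ln(1+4/\alpha),\qquad \bar\omega=2\sqrt{\tilde d}\,\omega+\frac{\beta^2}{\sqrt{\tilde d}H^7}.$$

For a list $\mathcal C=(z_1,\dots,z_n)$, let $\Lambda=\alpha I+\sum_i\phi(z_i)\phi(z_i)^\top$. A state $s$ is *covered* if $\phi(s,a)^\top\Lambda^{-1}\phi(s,a)\le1$ for all $a$. A pair is covered if its state is. To *extend* $\mathcal C$ at an uncovered state is to append a pair at that state which violates the inequality.

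A *core set* is a list that covers $s_0$ and is obtained from one pair $(s_0,a)$ by extensions. An initial core set costs no queries. Define $x(z),y_\pi\in\mathbb R^n$ by

$$x_i(z)=\mathbf 1\{z\text{ is covered}\}\,\phi(z)^\top\Lambda^{-1}\phi(z_i),\qquad (y_\pi)_i=q_\pi(z_i).$$

Thus $\langle x(z),y\rangle$ is the ridge prediction from targets $y$, set to zero outside the cover.

**Lemma 1.** Every core set has $n\le\tilde d$ and $\|x(z)\|_2\le1$ for all $z$. For every policy $\pi$ and every covered $z$, we have $|q_\pi(z)-\langle x(z),y_\pi\rangle|\le\bar\omega$.

### 4.3 Rollout-NPG: one rollout per update

The first planner is a natural policy gradient (NPG) method whose estimation errors average out across iterations.

**Algorithm 2: Rollout-NPG.** The inputs are a core set and an accuracy $\beta'\in(0,H]$. Set

$$\eta=\frac{\beta'}{\tilde dH^3},\qquad K=\Big\lceil\frac{\tilde dH^4\ln|\mathcal A|}{\beta'^2}+\frac{\tilde d^2H^2}{\beta'}\Big\rceil,\qquad\pi_1=\pi_{\rm u}.$$

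For $k=1,\dots,K$, with $n$ and $x$ referring to the current core set:

1. Draw $i$ uniformly from $\{1,\dots,n\}$, and draw one return $G$ of $\pi_k$ from $z_i$.
2. Set $Q_k(z)=nGx_i(z)$ and $\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\eta Q_k(s,a)}$.
3. If one of $S_1,\dots,S_T$ in the rollout was uncovered, extend the core set at that state.

Return $\pi_k$ for a uniformly random $k\le K$.

**Lemma 2.** Rollout-NPG makes $\tilde O(dH^5/\beta'^2+d^2H^3/\beta')$ queries. Its output $\hat\pi$ satisfies

$$\mathbb E[v_{\rm opt}(s_0)-v_{\hat\pi}(s_0)]\le6\beta'+4H\bar\omega.$$

The same bound holds for $\mathbb E[q_{\rm opt}(z)-q_{\hat\pi}(z)]$ at each $z$ in the input core set. With $\beta'=\beta$, the planner is $(20\beta+16\sqrt{\tilde d}H\omega)$-accurate.

### 4.4 Uniform play covers a near-optimal policy

To save two more factors of $H$, we use single transitions instead of rollouts. This requires knowing where Bellman residuals must be small. For bounded $f:\mathcal S\to\mathbb R$, let

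$$\mathcal Gf(z)=\mathbb E^{\pi_{\rm u}}_z\sum_{t\ge1}\gamma^tf(S_t).$$

**Lemma 3 (decision sets).** For every policy $\pi$ and every $\kappa>0$, there is a set $D_\pi\subseteq\mathcal S$ with two properties.

1. If $s\notin D_\pi$, then $|q_\pi(s,\pi)-q_\pi(s,\pi_{\rm u})|\le2\kappa H$.
2. If $f:\mathcal S\to[0,1]$ vanishes outside $D_\pi$, then $\mathcal Gf=(H/\kappa)(q_{\pi'}-q_{\pi''})$ for some policies $\pi',\pi''$.

By the first property, $\pi$ loses little by acting uniformly outside $D_\pi$. By the second, visits to $D_\pi$ under uniform play are nearly linear in the features, so they can be bounded from the core set.

Given a core set, define a distribution $\mu$ on pairs as follows. Choose one of the $n+1$ starting points $s_0,z_1,\dots,z_n$ uniformly. Follow $\pi_{\rm u}$ and output $Z_{T+T'}$, where $T$ and $T'$ are independent geometric times. Write $\mu(f)$ for the mean of $f$ under $\mu$. Let $\tau$ be the first time at which $S_t$ is uncovered, and put $\chi=2\tilde d|\mathcal A|H^3$.

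**Lemma 4 (coverage).** Let $D$ be a union of at most two sets given by Lemma 3 with the same $\kappa$. Let $\pi$ be any policy that equals $\pi_{\rm u}$ outside $D$. Then, for all $f:\mathcal S\times\mathcal A\to[0,1]$,

$$\mathbb E^\pi_{s_0}\sum_{t\le\tau}\gamma^tf(Z_t)\le\chi\,\mu(f)+4H^3\bar\omega/\kappa .$$

The planner can sample from $\mu$ without knowing any decision set.

### 4.5 Residual-NPG: data gathering by optimal design

The second planner uses $\mu$ only to choose a finite set of test pairs. It then estimates Bellman residuals accurately at every test pair. As a result, the large factor $\chi$ enters the leading term only through a logarithm.

**Algorithm 3: Residual-NPG.** If $\beta>(2200\tilde d^4H^3)^{-1}$, run Rollout-NPG with $\beta'=\beta$. Otherwise set

$$\beta_0=220\tilde dH\beta,\qquad\beta_1=\frac{\beta}{\sqrt{\tilde d}H},\qquad\iota=\frac{\beta}{H^{3/2}},\qquad R=10\sqrt{\tilde d}H\beta_0,$$

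$$\eta=\frac{\beta}{4HR^2},\quad K=\Big\lceil\frac{H\ln|\mathcal A|}{\eta\beta}\Big\rceil,\quad U=2\eta KH\sqrt{\tilde d},\quad L=2\tilde d\ln\Big(1+\frac{10(1+U)}{\beta_1}\Big)+3,$$

$$M=\Big\lceil\frac{\chi RL}\beta\Big\rceil,\quad p=\frac{\beta_1}{20MH},\quad m=\Big\lceil\frac{8R^2(L+\ln(2M))}{\beta_1^2}\Big\rceil,\quad N=\max\Big\{M,\Big\lceil\frac{\tilde d\ln(40M)}{\iota^2}\Big\rceil\Big\}.$$

**Step 1: explore.** Start from an initial core set. Draw $\lceil\ln(20\tilde d)/p\rceil$ samples $z\sim\mu$, each with a successor $s'\sim P(\cdot|z)$. If some $z$ or $s'$ is uncovered, extend the core set there and repeat this step. Otherwise freeze the core set, and with it $x$ and $\mu$.

**Step 2: solve coarsely.** Run Rollout-NPG on a copy of the core set with $\beta'=H\beta$. Let $\bar y_i$ be the mean of $\lceil\beta^{-2}\rceil$ returns of its output from $z_i$. Define

$$Q_y(z)=\langle x(z),y\rangle,\qquad\bar Q=Q_{\bar y},\qquad\mathcal Y=\{y:\|y-\bar y\|_\infty\le10H\beta_0\},$$

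$$\mathcal A(s)=\{a:\bar Q(s,a)\ge\max_{a'}\bar Q(s,a')-5\beta_0\},\qquad\pi^\theta(a|s)\propto\mathbf 1\{a\in\mathcal A(s)\}e^{\langle x(s,a),\theta\rangle},$$

$$V_{y,\theta}(s)=Q_y(s,\pi^\theta),\qquad\bar V=V_{\bar y,0}.$$

**Step 3: choose test pairs.** Draw a list $\mathcal Z$ of $M$ independent pairs from $\mu$. Draw $m$ successors of each, and let $\hat P(\cdot|z)$ be their empirical distribution. Let $\hat\sigma(z)$ be $\sqrt H$ plus the standard deviation of $\gamma\bar V$ under $\hat P(\cdot|z)$. Set

$$\psi(z)=\frac{x(z)-\gamma\sum_{s'}\hat P(s'|z)\,x(s',\pi^0)}{\hat\sigma(z)}.$$

**Step 4: sample by optimal design.** Find a distribution $\rho$ on $\mathcal Z$ such that $\Sigma_\rho=\mathbb E_\rho[\psi\psi^\top]$ has every $\psi(z)$ in its range and satisfies $\psi(z)^\top\Sigma_\rho^{+}\psi(z)\le2\tilde d$. Here $\Sigma_\rho^+$ is the pseudoinverse. Such a design exists (Kiefer and Wolfowitz, 1960) and can be computed efficiently (Todd, 2016).

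Query each $z\in\mathcal Z$ a further $\lceil N\rho(z)\rceil$ times, obtaining transitions $(z^{(j)},s'_j)$. Put

$$\Sigma=\sum_j\psi(z^{(j)})\psi(z^{(j)})^\top,\quad\ell_j(z)=\psi(z)^\top\Sigma^+\psi(z^{(j)}),\quad Y_j=\frac{r(z^{(j)})+\gamma\bar V(s'_j)-\bar Q(z^{(j)})}{\hat\sigma(z^{(j)})}.$$

For $z\in\mathcal Z$, the estimated Bellman residual of $(y,\theta)$ is

$$\hat{\mathcal E}_{y,\theta}(z)=\hat\sigma(z)\sum_j\ell_j(z)Y_j+\gamma\hat P(V_{y,\theta}-\bar V)(z)-(Q_y-\bar Q)(z).$$

**Step 5: run pessimistic NPG.** Set $\theta_1=0$. For $k=1,\dots,K$, solve the linear program

$$y_k\in\arg\min\big\{V_{y,\theta_k}(s_0):\ y\in\mathcal Y,\ |\hat{\mathcal E}_{y,\theta_k}(z)|\le27\iota\hat\sigma(z)\text{ for all }z\in\mathcal Z\big\},$$

and set $\theta_{k+1}=\theta_k+\eta y_k$. Return $\pi^{\theta_k}$ for a uniformly random $k\le K$. If a program is infeasible, return $\pi_{\rm u}$.

**Lemma 5.** Residual-NPG makes $\tilde O(dH^3\beta^{-2}+|\mathcal A|d^5H^8\beta^{-1})$ queries. If $\omega\le\beta^2/(\tilde dH^7)$, it is $2025\beta$-accurate.

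### 4.6 Differences between Bisect-CMDP and Confident-NPG-CMDP

The algorithm of Tian et al. differs from ours in three ways.

1. **Dual variable.** It takes on the order of $\epsilon^{-2}$ gradient steps on a multiplier as large as $H/\zeta$. We take logarithmically many steps, with rewards that stay in $[0,1]$.
2. **Evaluation.** It evaluates every iterate accurately, reusing trajectories through importance weights. Rollout-NPG uses one trajectory per iterate.
3. **Data.** It spends its queries on rollouts. The main estimate of Residual-NPG uses single transitions, which are shared by all iterates.

## 5 Bisect-CMDP satisfies relaxed feasibility

**Lemma 6.** Run Bisect-CMDP with a $\Delta$-accurate planner. Let $\pi$ be any mixture with $v^c_\pi(s_0)\ge b'+\Delta+4\beta$. With probability at least $1-\delta$, the output $\bar\pi$ satisfies

$$v^r_{\bar\pi}(s_0)\ge v^r_\pi(s_0)-\Delta-3\beta,\qquad v^c_{\bar\pi}(s_0)\ge b'-\beta.$$

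The algorithm calls the planner $\tilde O(1)$ times and makes $\tilde O(H^3\beta^{-2})$ other queries.

**Theorem 1.** Let Assumption 1 hold, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Run Bisect-CMDP with $\beta=\epsilon/2100$ and $b'=b-\Delta-4\beta$, where $\Delta$ is the accuracy in Lemma 2 or Lemma 5. Each of the following holds with probability at least $1-\delta$.

**(a)** With Rollout-NPG, both $v^r_{\pi^*}(s_0)-v^r_{\bar\pi}(s_0)$ and $b-v^c_{\bar\pi}(s_0)$ are at most $\epsilon+16\sqrt{\tilde d}H\omega$. The number of queries is

$$\tilde O\big(dH^5\epsilon^{-2}+d^2H^3\epsilon^{-1}\big).$$

**(b)** With Residual-NPG, if $\omega\le\beta^2/(\tilde dH^7)$, both quantities are at most $\epsilon$. The number of queries is

$$\tilde O\big(dH^3\epsilon^{-2}+|\mathcal A|d^5H^8\epsilon^{-1}\big).$$

**Remark 1.** Neither part involves $\zeta$, which may be zero. Since $\epsilon,\zeta\le H$, the bound in part (a) is below $d^2H^{11}\zeta^{-3}\epsilon^{-3}$ throughout the parameter range. The misspecification term also improves on the $\tilde O(\sqrt dH^2\omega/\zeta)$ of Tian et al.

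**Remark 2.** Part (a) uses $\omega$ only to choose $b'$. If $\omega$ is unknown and $\zeta>0$, the choice $b'=b-24\beta$ gives error $\epsilon+32\sqrt{\tilde d}H^2\omega/\zeta$ with the same number of queries.

## 6 Bisect-CMDP satisfies strict feasibility

To rule out any violation, we raise the threshold slightly and work at a finer accuracy.

**Theorem 2.** Let Assumption 1 hold, and let $\zeta>0$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Run Bisect-CMDP with $\beta=\epsilon\zeta/(4200H)$ and $b'=b+\beta$. In each case below, with probability at least $1-\delta$,

$$v^r_{\bar\pi}(s_0)\ge v^r_{\pi^*}(s_0)-\epsilon\qquad\text{and}\qquad v^c_{\bar\pi}(s_0)\ge b.$$

**(a)** The planner is Rollout-NPG and $\omega\le\epsilon\zeta/(40\sqrt{\tilde d}H^2)$. The number of queries is

$$\tilde O\big(dH^7\zeta^{-2}\epsilon^{-2}+d^2H^4\zeta^{-1}\epsilon^{-1}\big).$$

**(b)** The planner is Residual-NPG and $\omega\le\beta^2/(\tilde dH^7)$. The number of queries is

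$$\tilde O\big(dH^5\zeta^{-2}\epsilon^{-2}+|\mathcal A|d^5H^9\zeta^{-1}\epsilon^{-1}\big).$$

**Remark 3.** Any known positive lower bound can replace $\zeta$. The misspecification allowed in part (a) is larger than that of Tian et al. by a factor of order $H/\zeta$.

**Remark 4.** When $\epsilon\le(|\mathcal A|d^4H^5)^{-1}$, the first term dominates in part (b) of both theorems. It then matches the tabular lower bounds of Section 2 up to logarithms.

## 7 A discussion on memory and computation

The output mixes at most two stationary policies. A Rollout-NPG policy is determined by the core set and one accumulated weight vector for each of its prefixes. A Residual-NPG policy is determined by the core set, $\bar y$ and $\theta_k$. Either takes $\tilde O(d^2)$ numbers to store.

Residual-NPG solves one design problem and $K$ linear programs, each with at most $\tilde d$ variables and $2M+2\tilde d$ constraints. All other work consists of polynomially many arithmetic operations and function evaluations. The decision sets are never computed.

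## 8 Conclusion

For small $\epsilon$, local planning in exactly $q_\pi$-realizable CMDPs costs the same as tabular planning with $d$ state-action pairs, up to logarithms. This holds under both feasibility requirements. We have not shown optimality for larger $\epsilon$. It also remains open whether the optimal leading term is attainable with only logarithmic dependence on $|\mathcal A|$ in the lower-order term, or with the misspecification allowed in part (a).

## Appendix A. Rollout-NPG in a single reward setting

We use two standard facts. The first is the performance difference identity (Kakade and Langford, 2002):

$$v_{\pi'}(s)-v_\pi(s)=\mathbb E^{\pi'}_s\sum_{t\ge0}\gamma^t\big(q_\pi(S_t,\pi')-v_\pi(S_t)\big).\tag{1}$$

The second is the exponential-weights bound, which follows from $e^t\le1+t+t^2$ for $|t|\le1$. Let $u_1$ be uniform on a subset of $\mathcal A$, let $u_{k+1}\propto u_ke^{\eta g_k}$, and suppose $|\eta g_k|\le1$. Then every $a$ in the subset satisfies

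$$\sum_{k\le K}\big(g_k(a)-\langle u_k,g_k\rangle\big)\le\frac{\ln|\mathcal A|}\eta+\eta\sum_{k\le K}\langle u_k,g_k^2\rangle.\tag{2}$$

Given a core set and a policy $\pi$, let $\pi^+$ equal $\pi$ on covered states and $\pi_{\rm opt}$ elsewhere.

### A.1 Proof of Lemma 1

Each extension at least doubles $\det\Lambda$, and $\det\Lambda\le(\alpha+n/d)^d$. Hence

$$2^{n-1}\le\big(1+n/(d\alpha)\big)^d\le(1+4/\alpha)^de^{n/4}.$$

Since $\alpha\le1$, this gives $n\le\tilde d$. For covered $z$,

$$\|x(z)\|_2^2=\phi(z)^\top\Lambda^{-1}(\Lambda-\alpha I)\Lambda^{-1}\phi(z)\le1.$$

Let $w$ be the vector that Assumption 1 provides for $q_\pi$. Then

$$\Big|\langle\phi(z),w\rangle-\sum_ix_i(z)\langle\phi(z_i),w\rangle\Big|=\alpha\,|\phi(z)^\top\Lambda^{-1}w|\le\sqrt\alpha B.$$

Replacing the linear values by $q_\pi$ adds at most $(1+\|x(z)\|_1)\omega\le2\sqrt{\tilde d}\,\omega$. Finally, $\ln(1+t)\le\sqrt t$ gives $\alpha\tilde d\le8d\sqrt\alpha=(\beta^2/(BH^7))^2$. So $\sqrt\alpha B\le\beta^2/(\sqrt{\tilde d}H^7)$. ∎

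### A.2 Proof of Lemma 2

The algorithm makes $K$ rollouts, which gives the query bound.

Let $\mathbb E_k$ condition on the history before iteration $k$, and define $x$ and $\pi_k^+$ from the core set at that time. For every $z$,

$$\mathbb E_kQ_k(z)=\langle x(z),y_{\pi_k}\rangle,\qquad\mathbb E_kQ_k(z)^2\le nH^2\|x(z)\|_2^2\le\tilde dH^2,\qquad|\eta Q_k(z)|\le1.$$

By (2), at every state $s$,

$$\frac1K\,\mathbb E\sum_k\big(Q_k(s,\pi_{\rm opt})-Q_k(s,\pi_k)\big)\le\frac{\ln|\mathcal A|}{\eta K}+\eta\tilde dH^2\le\frac{2\beta'}H.\tag{3}$$

Let $p_{k,i}$ be the conditional probability that a rollout of $\pi_k$ from $z_i$ meets an uncovered state at a time in $\{1,\dots,T\}$. Iteration $k$ extends the core set with conditional probability at least $\sum_ip_{k,i}/\tilde d$. There are at most $\tilde d$ extensions, so $\mathbb E\sum_{k,i}p_{k,i}\le\tilde d^2$. With $\xi_k=\bar\omega+H\sum_ip_{k,i}$, it follows that

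$$\frac1K\sum_k\mathbb E\xi_k\le\bar\omega+\beta'/H.\tag{4}$$

Returns of $\pi_k$ and $\pi_k^+$ can be coupled to agree unless the rollout meets an uncovered state. Therefore $|q_{\pi_k}(z_i)-q_{\pi_k^+}(z_i)|\le Hp_{k,i}$. By Lemma 1, for covered $z$, both $q_{\pi_k}(z)$ and $q_{\pi_k^+}(z)$ are within $\xi_k$ of $\mathbb E_kQ_k(z)$. In particular, $v_{\pi_k^+}(s_0)-v_{\pi_k}(s_0)\le2\xi_k$.

Let $\nu(s)=\sum_t\gamma^t\Pr(S_t=s)$ under $\pi_{\rm opt}$ from $s_0$. This measure is not random and has mass $H$. Apply (1) to $\pi_{\rm opt}$ and $\pi_k^+$. Uncovered states contribute zero, and $Q_k$ also vanishes there. Hence

$$v_{\rm opt}(s_0)-v_{\pi_k}(s_0)\le\sum_s\nu(s)\,\mathbb E_k\big[Q_k(s,\pi_{\rm opt})-Q_k(s,\pi_k)\big]+(2H+2)\xi_k.$$

Averaging over $k$ and using (3) and (4) gives the bound $6\beta'+4H\bar\omega$.

For an input core pair $z$, let $\nu$ instead be the occupancy of $\pi_{\rm opt}$ from $z$ over times $t\ge1$. The same argument applies, because $|q_{\pi_k^+}(z)-q_{\pi_k}(z)|\le\xi_k$.

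When $\beta'=\beta$, the bound is at most $10\beta+8\sqrt{\tilde d}H\omega$. Markov's inequality gives the last claim. ∎

## Appendix B. Decision sets and coverage

### B.1 Proof of Lemma 3

For bounded $q$, let $Fq(s)$ be the median of $q(s,\pi)-\kappa$, $q(s,\pi_{\rm u})$ and $q(s,\pi)+\kappa$. The map $F$ is nonexpansive in the supremum norm. So the equation $\tilde q=r+\gamma PF\tilde q$ has a unique bounded solution. Since $|Fq(s)-q(s,\pi)|\le\kappa$, we have

$$\|\tilde q-q_\pi\|_\infty\le\frac{\gamma\kappa}{1-\gamma}=\kappa(H-1).$$

Put $\Gamma(s)=\tilde q(s,\pi)-\tilde q(s,\pi_{\rm u})$. Let $D_+=\{\Gamma>\kappa\}$, $D_-=\{\Gamma<-\kappa\}$ and $D_\pi=D_+\cup D_-$. Outside $D_\pi$ we have $|q_\pi(s,\pi)-q_\pi(s,\pi_{\rm u})|\le\kappa+2\kappa(H-1)$. This proves the first property.

For the second, define for each sign

$$f_\pm=\frac\kappa Hf\,\mathbf 1_{D_\pm},\qquad q_\pm=\tilde q\pm\mathcal Gf_\pm,\qquad v_\pm(s)=F\tilde q(s)\pm\big(f_\pm(s)+\mathcal Gf_\pm(s,\pi_{\rm u})\big).$$

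The identity $\mathcal Gf=\gamma P\big(f+\mathcal Gf(\cdot,\pi_{\rm u})\big)$ gives $q_\pm=r+\gamma Pv_\pm$. We claim that $v_\pm(s)$ lies between $q_\pm(s,\pi_{\rm u})$ and $q_\pm(s,\pi)$ at every $s$.

First,

$$v_\pm(s)-q_\pm(s,\pi_{\rm u})=F\tilde q(s)-\tilde q(s,\pi_{\rm u})\pm f_\pm(s).$$

This is zero outside $D_\pi$. On $D_+$ it is at least $\Gamma(s)-\kappa>0$, because $f_-$ vanishes there. On $D_-$ it is at most $\Gamma(s)+\kappa<0$, because $f_+$ vanishes there.

Second,

$$q_\pm(s,\pi)-v_\pm(s)=\big[\tilde q(s,\pi)-F\tilde q(s)\big]\pm\big[\mathcal Gf_\pm(s,\pi)-\big(f_\pm(s)+\mathcal Gf_\pm(s,\pi_{\rm u})\big)\big].$$

The first bracket equals $\kappa$ on $D_+$ and $-\kappa$ on $D_-$. The second bracket is a difference of two numbers in $[0,\kappa]$. So the expression is nonnegative on $D_+$ and nonpositive on $D_-$. This proves the claim.

By the claim, at each state some convex combination $\pi_\pm(\cdot|s)$ of $\pi(\cdot|s)$ and $\pi_{\rm u}(\cdot|s)$ satisfies $v_\pm(s)=q_\pm(s,\pi_\pm)$. Then $q_\pm$ is a bounded solution of the Bellman equation of $\pi_\pm$, so $q_\pm=q_{\pi_\pm}$. Finally, $q_+-q_-=(\kappa/H)\mathcal Gf$. ∎

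### B.2 Proof of Lemma 4

Let $h(z)=\mathbb E^{\pi_{\rm u}}_z\sum_{t\ge0}\gamma^tf(Z_t)$ and $g(s)=\mathbf 1_D(s)h(s,\pi)$. Both take values in $[0,H]$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times $t\ge1$ with $S_t\in D$. Terms with an infinite time are zero.

After $Z_{t_j}$, the policy acts uniformly until it reaches $S_{t_{j+1}}$. Given the history through $Z_{t_j}$, two bounds follow:

- The sum of $\gamma^tf(Z_t)$ over $t_j\le t<t_{j+1}$ has mean at most $\gamma^{t_j}h(Z_{t_j})$.
- The variable $\gamma^{t_{j+1}}h(Z_{t_{j+1}})$ has mean at most $\gamma^{t_j}\mathcal Gg(Z_{t_j})$.

Every time $t\le\tau$ lies in $[0,t_1)$ or in some $[t_{j+1},t_{j+2})$ with $t_j<\tau$. In the latter case $Z_{t_j}$ is covered. Since $\sum_j\gamma^{t_j}\le H$,

$$\mathbb E^\pi_{s_0}\sum_{t\le\tau}\gamma^tf(Z_t)\le h(s_0,\pi)+H\sup_{z\text{ covered}}\mathcal Gg(z).\tag{5}$$

Write $g/H$ as a sum of two $[0,1]$-valued functions, each supported on one decision set. Apply Lemma 3 and then Lemma 1 to each. As $|x_i(z)|\le1$ and $\mathcal Gg\ge0$, every covered $z$ satisfies

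$$\mathcal Gg(z)\le\sum_i\mathcal Gg(z_i)+4H^2\bar\omega/\kappa.$$

Moreover $h(s,\pi)\le|\mathcal A|\,h(s,\pi_{\rm u})$ at every state. This gives

$$\mathcal Gg(z_i)\le|\mathcal A|\,\mathbb E^{\pi_{\rm u}}_{z_i}\sum_tt\gamma^tf(Z_t),\qquad h(s_0,\pi)\le|\mathcal A|\,\mathbb E^{\pi_{\rm u}}_{s_0}\sum_t\gamma^tf(Z_t).$$

Since $\Pr(T+T'=t)=(t+1)\gamma^t/H^2$, the right side of (5) is at most $|\mathcal A|(n+1)H^3\mu(f)+4H^3\bar\omega/\kappa$. ∎

## Appendix C. Residual-NPG in a single reward setting

This appendix proves Lemma 5.

### C.1 The number of queries

Suppose first that $\beta>(2200\tilde d^4H^3)^{-1}$. Lemma 2 then gives $\tilde O(d^5H^8/\beta)$ queries, and accuracy $36\beta$ under the assumed bound on $\omega$. This settles that case.

From now on, $\beta\le(2200\tilde d^4H^3)^{-1}$. We have $L=\tilde O(d)$, $M=\tilde O(|\mathcal A|d^{7/2}H^5)$ and $m=\tilde O(d^5H^6)$.

- Step 1 has at most $\tilde d$ rounds and costs $\tilde O(dH/p)=\tilde O(|\mathcal A|d^5H^8/\beta)$.
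- Step 2 costs $\tilde O(dH^3/\beta^2+d^2H^2/\beta)$.
- Step 3 costs $\tilde O(|\mathcal A|d^{17/2}H^{11})$, which is $\tilde O(|\mathcal A|d^5H^8/\beta)$ in this range of $\beta$.
- Step 4 costs at most $2N=\tilde O(dH^3/\beta^2+M)$, and Step 5 makes no queries.

For the accuracy, fix $\kappa=\beta/(\sqrt{\tilde d}H^3)$. The hypothesis on $\omega$ gives $\bar\omega\le3\beta^2/(\sqrt{\tilde d}H^7)$. Hence

$$\bar\omega\le\beta_1\le\beta/H,\qquad10\beta\le10\beta_0\le R\le1,\qquad4H^3\bar\omega/\kappa\le12\beta/H.\tag{6}$$

We introduce events (E1) to (E7) in turn. Each fails with probability at most $1/20$, conditionally on any outcome of the earlier sampling stages that satisfies the events of those stages. All seven therefore hold with probability at least $13/20$. Once an event is introduced, we work on it.

### C.2 The cover and the coarse solution

Let $e(z)=1$ if $z$ is uncovered. Otherwise let $e(z)$ be the probability that its successor is uncovered.

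**(E1)** $\mu(e)\le p$.

A round of Step 1 with $\mu(e)>p$ ends the step with probability at most $1/(20\tilde d)$, and there are at most $\tilde d$ rounds.

For a set $D$, let $\pi[D]$ follow $\pi$ on $D$ and $\pi_{\rm u}$ elsewhere. Suppose $D$ is the union of $D_\pi$ and at most one other decision set. Equation (1) and Lemma 3 give the first bound below. Lemma 4, (6) and $\chi p\le\beta/H$ give the second:

$$|v_{\pi[D]}(s_0)-v_\pi(s_0)|\le2\kappa H^2\le2\beta,\qquad\mathbb E^{\pi[D]}_{s_0}\sum_{t\le\tau}\gamma^te(Z_t)\le\frac{13\beta}H.\tag{7}$$

**Lemma 7.** If $\pi$ and $\pi'$ agree on covered states, then $|v_\pi(s_0)-v_{\pi'}(s_0)|\le17\beta$.

*Proof.* Take $D=D_\pi\cup D_{\pi'}$. The policies $\pi[D]$ and $\pi'[D]$ agree before time $\tau$, so their values at $s_0$ differ by at most $H\,\mathbb E\gamma^\tau$. This is at most $13\beta$ by (7), because $e(Z_\tau)=1$. Now apply the first bound in (7) to both policies. ∎

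**(E2)** $\|\bar y-y_{\pi_{\rm opt}}\|_2\le\beta_0$.

Let $\hat\pi$ be the policy found in Step 2. Lemma 2 gives $\mathbb E\|y_{\pi_{\rm opt}}-y_{\hat\pi}\|_1\le10\tilde dH\beta$. Also $\mathbb E\|\bar y-y_{\hat\pi}\|_2\le\sqrt{\tilde d}H\beta$. Markov's inequality bounds the failure probability by $11/220$.

On (E2), $|\bar Q-q_{\rm opt}|\le2\beta_0$ at covered pairs. Thus, for covered $s$,

$$v_{\rm opt}(s)-q_{\rm opt}(s,a)\le\beta_0\ \Longrightarrow\ a\in\mathcal A(s)\ \Longrightarrow\ v_{\rm opt}(s)-q_{\rm opt}(s,a)\le9\beta_0.\tag{8}$$

We also have $|\bar V-v_{\rm opt}|\le7\beta_0$ on covered states and $\bar V=0$ elsewhere. In particular, $-1\le\bar V\le H+1$. For all $y\in\mathcal Y$ and all $\theta$, the definitions give

$$\|Q_y-\bar Q\|_\infty\le R,\qquad|Q_y(s,a)-\bar V(s)|\le2R\ \text{ for }a\in\mathcal A(s),\qquad\|V_{y,\theta}-\bar V\|_\infty\le2R.\tag{9}$$

Define the true Bellman residual by $\mathcal E_{y,\theta}=r+\gamma PV_{y,\theta}-Q_y$. Let $y^\theta=y_{(\pi^\theta)^+}$.

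**Lemma 8.** For every $\theta$ we have $y^\theta\in\mathcal Y$. For covered $z$ and every $y\in\mathcal Y$,

$$|\mathcal E_{y^\theta,\theta}(z)|\le2\bar\omega+He(z),\qquad|\mathcal E_{y,\theta}(z)|\le5R+He(z).$$

*Proof.* By (8) and (1), the action values of $(\pi^\theta)^+$ are within $9H\beta_0$ of $q_{\rm opt}$. Together with (E2), this gives $y^\theta\in\mathcal Y$.

On the cover, $Q_{y^\theta}$ and $V_{y^\theta,\theta}$ are within $\bar\omega$ of the values of $(\pi^\theta)^+$. Off the cover they are within $H$. The Bellman equation of $(\pi^\theta)^+$ gives the first bound. By (9), changing $y^\theta$ to $y$ changes the residual by at most $4R$. This gives the second bound. ∎

### C.3 The accuracy of the residual estimates

Let $\sigma(z)$ be $3\sqrt H$ plus the standard deviation of $\gamma v_{\rm opt}$ under $P(\cdot|z)$.

**Lemma 9.** Every policy $\pi$ satisfies $\mathbb E^\pi_{s_0}\sum_t\gamma^t\sigma(Z_t)\le5H^{3/2}$.

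*Proof.* Let $u=H-v_{\rm opt}\in[0,H]$. Since $\gamma Pv_{\rm opt}(s,a)\le v_{\rm opt}(s)$, we have $\gamma Pu(s,a)\ge\max\{u(s)-1,0\}$. Hence

$$\operatorname{Var}_{P(\cdot|s,a)}(\gamma v_{\rm opt})\le\gamma P(u^2)(s,a)-u(s)^2+2H.$$

The first two terms telescope along a trajectory. So the expected discounted sum of the variances is at most $2H^2$. By Cauchy–Schwarz, the sum of the standard deviations is at most $\sqrt2H^{3/2}$. ∎

Let $\Theta=\mathcal Y\times\{\theta:\|\theta\|_2\le U\}$. Every $y\in\mathcal Y$ has $\|y\|_2\le2H\sqrt{\tilde d}$, so all iterates of Step 5 lie in $\Theta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. With (9), this gives

$$\|Q_y-Q_{y'}\|_\infty+\|V_{y,\theta}-V_{y',\theta'}\|_\infty\le2\|y-y'\|_2+4\|\theta-\theta'\|_2.$$

Let $\Theta_0$ be a maximal $(\beta_1/5)$-separated subset of $\Theta$ in the Euclidean norm. Every point of $\Theta$ has a neighbor in $\Theta_0$ for which the left side above is at most $\beta_1$. The set $\Theta$ lies in a ball of radius $1+U$ and dimension at most $2\tilde d$, so $|\Theta_0|\le e^L/20$. The net is fixed before Step 3.

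**(E3)** $He(z)\le\beta_1$ for all $z\in\mathcal Z$. In particular, all test pairs are covered.

This follows from Markov's inequality, since $\mathbb E\sum_{z\in\mathcal Z}e(z)\le Mp$.

**(E4)** For each $(y,\theta)\in\Theta_0$, if the set $\{z:|\mathcal E_{y,\theta}(z)|>52\iota\sigma(z)\}$ misses $\mathcal Z$, then its $\mu$-measure is at most $L/M$.

A fixed set of larger measure misses $\mathcal Z$ with probability at most $e^{-L}$. A union bound over $\Theta_0$ completes the argument.

**(E5)** $|(\hat P-P)(V_{y,\theta}-\bar V)(z)|\le3\beta_1$ for all $z\in\mathcal Z$ and $(y,\theta)\in\Theta$.

By (9) and Hoeffding's inequality, the deviation for one net point and one $z$ exceeds $\beta_1$ with probability at most $2\exp(-m\beta_1^2/(8R^2))\le e^{-L}/M$. Take a union bound. Passing from the net to $\Theta$ adds $2\beta_1$.

**(E6)** For all $z\in\mathcal Z$, the variances of $\gamma\bar V$ under $\hat P(\cdot|z)$ and $P(\cdot|z)$ differ by at most $H$.

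Since $|\bar V|\le2H$, it suffices to estimate the first moment within $1/8$ and the second within $H/2$. Hoeffding's inequality bounds the total failure probability by $4M\exp(-m/(512H^2))\le1/20$.

For $z\in\mathcal Z$ we have $P\big((\bar V-v_{\rm opt})^2\big)(z)\le49\beta_0^2+H\beta_1\le1$. Together with (E6), this gives

$$\max\Big\{\sqrt H,\ \operatorname{Var}_{P(\cdot|z)}(\gamma\bar V)^{1/2}\Big\}\le\hat\sigma(z)\le\sigma(z).\tag{10}$$

Now condition on Steps 1 to 3. Step 4 takes at most $2N$ samples, and $\Sigma\succeq N\Sigma_\rho$ has the same range as $\Sigma_\rho$. Therefore, for $z\in\mathcal Z$,

$$\sum_j\ell_j(z)\psi(z^{(j)})=\psi(z),\quad\sum_j\ell_j(z)^2\le\frac{2\tilde d}N,\quad|\ell_j(z)|\le\frac{2\tilde d}N,\quad\sum_j|\ell_j(z)|\le2\sqrt{\tilde d}.\tag{11}$$

**(E7)** $\big|\sum_j\ell_j(z)(Y_j-\mathbb EY_j)\big|\le3\iota$ for all $z\in\mathcal Z$.

The $Y_j$ are independent. By (10), $\operatorname{Var}Y_j\le1$ and $|Y_j-\mathbb EY_j|\le3\sqrt H$. With failure probability at most $1/(20M)$ for each $z$, Bernstein's inequality bounds the sum by

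$$\sqrt{\frac{4\tilde d\ln(40M)}N}+\frac{4\sqrt H\,\tilde d\ln(40M)}N\le2\iota+4\sqrt H\iota^2\le3\iota.$$

**Lemma 10.** For all $(y,\theta)\in\Theta$ and $z\in\mathcal Z$, we have $|\hat{\mathcal E}_{y,\theta}(z)-\mathcal E_{y,\theta}(z)|\le24\iota\hat\sigma(z)$.

*Proof.* The true residual satisfies

$$\mathcal E_{y,\theta}=\mathcal E_{\bar y,0}+\gamma P(V_{y,\theta}-\bar V)-(Q_y-\bar Q).\tag{12}$$

By the definition of $\psi$,

$$\hat\sigma(z)\langle\psi(z),y^0-\bar y\rangle=(Q_{y^0}-\bar Q)(z)-\gamma\hat P(V_{y^0,0}-\bar V)(z).$$

Lemma 8 and (E3) give $|\mathcal E_{y^0,0}|\le3\beta_1$ on $\mathcal Z$. Applying (12) to $(y^0,0)$ and using (E5), we get

$$\Big|\frac{\mathcal E_{\bar y,0}(z)}{\hat\sigma(z)}-\langle\psi(z),y^0-\bar y\rangle\Big|\le\frac{6\beta_1}{\sqrt H}=\frac{6\iota}{\sqrt{\tilde d}}\qquad(z\in\mathcal Z).$$

Now $\mathbb EY_j=\mathcal E_{\bar y,0}(z^{(j)})/\hat\sigma(z^{(j)})$. By (11) and (E7),

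$$\Big|\sum_j\ell_j(z)Y_j-\frac{\mathcal E_{\bar y,0}(z)}{\hat\sigma(z)}\Big|\le3\iota+12\iota+6\iota=21\iota.$$

Compare (12) with the definition of $\hat{\mathcal E}_{y,\theta}$. By (E5), the remaining error is at most $3\beta_1\le3\iota\hat\sigma(z)$. ∎

### C.4 The value of the returned policy

Write $\pi_k=\pi^{\theta_k}$, $Q_k=Q_{y_k}$, $V_k=V_{y_k,\theta_k}$ and $\mathcal E_k=\mathcal E_{y_k,\theta_k}$.

**Pessimism.** Lemma 8 and (E3) give $|\mathcal E_{y^{\theta_k},\theta_k}|\le3\beta_1\le3\iota\hat\sigma$ on $\mathcal Z$. By Lemma 10, $y^{\theta_k}$ is feasible for the $k$-th linear program. Minimality of $y_k$, Lemma 1 and Lemma 7 then give

$$V_k(s_0)\le v_{\pi_k^+}(s_0)+\bar\omega\le v_{\pi_k}(s_0)+18\beta.\tag{13}$$

**Residuals away from the test pairs.** Feasibility of $y_k$, Lemma 10 and (10) give $|\mathcal E_k|\le51\iota\sigma$ on $\mathcal Z$. The residual of the neighboring net point differs from $\mathcal E_k$ by at most $\beta_1\le\iota\sigma$ everywhere. By (E4), $|\mathcal E_k|\le53\iota\sigma$ outside a set $W_k$ of $\mu$-measure at most $L/M$. With Lemma 8, every covered $z$ satisfies

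$$|\mathcal E_k(z)|\le53\iota\sigma(z)+5R\,\mathbf 1_{W_k}(z)+He(z).\tag{14}$$

**The comparator.** Let $\pi^\dagger=\pi_{\rm opt}[D_{\pi_{\rm opt}}]$. By (7), it is $2\beta$-optimal at $s_0$. Telescope $V_k$ along $\pi^\dagger$ up to time $\tau$, where $V_k(S_\tau)=0$. This gives

$$v_{\pi^\dagger}(s_0)-V_k(s_0)\le\mathbb E^{\pi^\dagger}_{s_0}\Big[\sum_{t<\tau}\gamma^t\mathcal E_k(Z_t)+H\gamma^\tau\Big]+\mathbb E^{\pi^\dagger}_{s_0}\sum_{t<\tau}\gamma^t\big(Q_k(S_t,\pi^\dagger)-V_k(S_t)\big).\tag{15}$$

We bound the first expectation using (14). Lemma 9 handles the term with $\sigma$. Lemma 4 handles $W_k$. Equation (7) handles $He$ and $H\gamma^\tau$ together. The result is at most

$$265\beta+5R\Big(\frac{\chi L}M+\frac{12\beta}H\Big)+13\beta\le343\beta.$$

For the second expectation, fix a covered state $s$. Apply (2) on $\mathcal A(s)$ with gains $Q_k(s,\cdot)-\bar V(s)$, which are bounded by $2R\le1/\eta$. Every $a\in\mathcal A(s)$ satisfies

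$$\frac1K\sum_k\big(Q_k(s,a)-V_k(s)\big)\le\frac{\ln|\mathcal A|}{\eta K}+4\eta R^2\le\frac{2\beta}H.$$

If $a\notin\mathcal A(s)$, then $\bar Q(s,a)\le\bar Q(s,\pi_k)$, and so $Q_k(s,a)-V_k(s)\le2R$. By (8), $\pi^\dagger$ never takes such an action on $D_{\pi_{\rm opt}}$. Elsewhere it acts uniformly, and Lemma 3 bounds the mean of $v_{\rm opt}(s)-q_{\rm opt}(s,a)$ by $2\kappa H$. By (8) and Markov's inequality, it then takes such an action with probability at most $2\kappa H/\beta_0$.

Averaged over $k$, the second expectation in (15) is therefore at most

$$H\Big(\frac{2\beta}H+\frac{4\kappa HR}{\beta_0}\Big)=42\beta.$$

Combining these bounds with (13),

$$\frac1K\sum_k\big(v_{\rm opt}(s_0)-v_{\pi_k}(s_0)\big)\le(2+343+42+18)\beta=405\beta.$$

A uniformly chosen iterate is thus $2025\beta$-optimal with conditional probability at least $4/5$. The overall success probability is at least $\frac{13}{20}\cdot\frac45>\frac12$. This proves Lemma 5. ∎

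## Appendix D. Relaxed feasibility

All values in this appendix and the next are taken at $s_0$.

**Proof of Lemma 6.** There are at most $J+2$ calls to Solve. With probability at least $1-\delta/4$, each call produces a $\Delta$-optimal candidate. By Hoeffding's inequality, $\tilde O(H^2/\beta^2)$ returns per estimate make all estimates $\beta$-accurate with probability at least $1-\delta/4$. The rollout cutoff accounts for the remaining $\delta/2$. The stated cost follows. On these events, each $\hat\pi_\lambda$ is $(\Delta+2\beta)$-optimal for $r_\lambda$.

We have $\hat c_1\ge v^c_\pi-\Delta-3\beta>b'$, so the second exit in Step 1 is not taken. If the first exit is taken, both conclusions hold directly.

Otherwise let $\lambda=\lambda_-<1$ be the final left endpoint. Since $\lambda_+-\lambda_-\le\beta/(2H)$, the values of any policy under the two endpoint rewards differ by at most $\beta/2$. So both components of $\bar\pi$ are $(\Delta+3\beta)$-optimal for $r_\lambda$, and

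$$(1-\lambda)(v^r_\pi-v^r_{\bar\pi})+\lambda(v^c_\pi-v^c_{\bar\pi})\le\Delta+3\beta.$$

By construction, $|v^c_{\bar\pi}-b'|\le\beta$. Hence $v^c_\pi-v^c_{\bar\pi}\ge\Delta+3\beta$. Substituting and dividing by $1-\lambda$ gives $v^r_\pi-v^r_{\bar\pi}\le\Delta+3\beta$. ∎

**Proof of Theorem 1.** Apply Lemma 6 with $\pi=\pi^*$. Both errors are at most $\Delta+5\beta$. Lemma 2 gives part (a), and Lemma 5 gives part (b). ∎

## Appendix E. Strict feasibility

For $t\in[0,1]$, let $\pi^{(t)}$ be the mixture that follows a maximizer of $v^c$ with probability $t$ and follows $\pi^*$ otherwise. Then

$$v^c_{\pi^{(t)}}\ge b+t\zeta,\qquad v^r_{\pi^{(t)}}\ge v^r_{\pi^*}-tH.$$

**Proof of Theorem 2.** In both cases, Lemmas 2 and 5 give $\Delta+5\beta\le\epsilon\zeta/(2H)$. Take $t=\epsilon/(2H)$. Then $v^c_{\pi^{(t)}}\ge b'+\Delta+4\beta$. Lemma 6 gives $v^c_{\bar\pi}\ge b$. Since $\zeta\le H$, it also gives

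$$v^r_{\bar\pi}\ge v^r_{\pi^*}-\epsilon/2-\Delta-3\beta\ge v^r_{\pi^*}-\epsilon.$$

Substituting $\beta=\epsilon\zeta/(4200H)$ into Lemmas 2 and 5 gives the query bounds. ∎

**Proof of Remark 2.** Take $t=16\sqrt{\tilde d}H\omega/\zeta$. If $t>1$, the claimed error exceeds $H$ and there is nothing to prove. Otherwise Lemma 6 applies to $\pi^{(t)}$ with $b'=b-24\beta$. The violation is at most $25\beta\le\epsilon$. The reward loss is at most $tH+\Delta+3\beta\le\epsilon+32\sqrt{\tilde d}H^2\omega/\zeta$. ∎
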